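\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\topmargin= - 8 true mm
\newcommand{\pr}{\mathbb{P}}
\newcommand{\exn}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On limiting cluster size distributions for exceedances at typical points of
hyperbolic dynamical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Every distribution $G$ on $\N$ is known to be the limiting cluster size law for the
exceedances of some stationary sequence. We find which laws remain possible when the
exceedances are the visits of an orbit to a small ball around a typical point, for a
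$C^{1+\alpha}$ diffeomorphism of a compact manifold with an ergodic hyperbolic measure of
positive entropy. No mixing is assumed. If the mean number of visits is kept bounded, then
the process of visits is close to a mixed Poisson process, for most centres and all large
sample sizes outside a set of logarithmic density zero. Hence, at almost every centre, a
compound Poisson limit in this regime can only have clusters of size one. If the mean is
allowed to grow, then every $G$ occurs, for a suitable measure on a linear horseshoe and at
all non-periodic points of the horseshoe at once.
\end{abstract}

\bigskip

Given a stationary real-valued sequence $\{X_k\}$ and levels $\{u_n\}$, the times at which
the sequence is large are recorded by the point process
\begin{equation}
N_n (A):= \#\{k\ge 0:\ k/n\in A,\ X_k > u_n\}, \qquad A\in \mathcal{B}(\R_+).
 \label{PP}
\end{equation}
Under a mixing condition, the limits of $N_n$ are compound Poisson~\cite{HsHuLe}. Borovkov
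and Novak~\cite{BoNo} showed, by means of a regenerative construction, that the compounding
law $G$ can be any distribution on~$\N$.

Much of the later work on clustering deals with sequences that come from deterministic
dynamics. Let $f$ be a diffeomorphism of a smooth compact Riemannian manifold $\cM$ without
boundary, preserving a probability measure~$\mu$. Let $Y_0\sim\mu$, $Y_k:=f^k(Y_0)$ and, for
a fixed $z\in\cM$,
\begin{equation}
X_k:=-\ln \dist (Y_k,z).
 \label{X}
\end{equation}
An exceedance of $u_n$ is then a visit to the open ball $B(z,e^{-u_n})$. In the standard
examples one finds geometric clusters at periodic points $z$ and no clusters at the other
points (see e.g.\ \cite{HaVa,CFFHN}). Poisson limits at typical points have been proved for
many non-uniformly hyperbolic systems, using a Young tower or a rate of mixing
\cite{ChCo,PeSa,DoFaLi}. The closest result we know that needs no such hypothesis is the law
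of series of Downarowicz and Lacroix~\cite{DoLa}. It states that, in an ergodic finite-state
process of positive entropy, the waiting time for most long words, multiplied by the
probability of the word, has a distribution function that is asymptotically at most
$1-e^{-t}$. This excludes repulsion between occurrences, but it is compatible with every
cluster size law.

This note answers the following question: {\em Which distributions $G$ can be limiting
cluster size laws at typical points of a hyperbolic system, if nothing is assumed about
mixing?} The answer depends on whether the levels satisfy
\begin{equation}
\sup_n\, n\,\pr (X_0>u_n)<\infty .
 \label{BM}
\end{equation}
If they do, only the law degenerate at~$1$ is possible. Without~\eqref{BM}, all laws are.

Recall that $\mu$ is {\em hyperbolic} if none of its Lyapunov exponents is zero. A {\em
mixed Poisson} process is a homogeneous Poisson process with a random rate in $[0,\infty)$,
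which does not depend on time. A set $D\subset\N$ has {\em logarithmic density one} if
$\sum_{n\in D,\,n\le N}1/n\sim\ln N$. Denote by $\mathcal{E}_{n,K}(z)$ the supremum, over all
$u_n$ with $n\pr(X_0>u_n)\le K$, of the Prokhorov distance from the law of the process
\eqref{PP}--\eqref{X} to the set of mixed Poisson laws (point measures are given the vague
topology).

\begin{theorem}
Let $f$ be a $C^{1+\alpha}$ diffeomorphism of $\cM$, $\alpha>0$, and let $\mu$ be an ergodic
hyperbolic invariant measure of positive entropy. Then there is a set $D\subset\N$ of
logarithmic density one such that, for every $K<\infty$,
\[
\mathcal{E}_{n,K}\to 0\quad\mbox{in $\mu$-probability as } n\to\infty,\ n\in D .
\]
Moreover, $\mu$-almost every $z$ has the following property: whenever the levels
satisfy~\eqref{BM} and $N_n$ converges in distribution as $n\to\infty$, the limit is mixed
Poisson. In particular, if it is compound Poisson with positive rate, its compounding law is
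degenerate at~$1$.
\end{theorem}

On a surface, positive entropy implies hyperbolicity by Ruelle's inequality, so there the
theorem covers all ergodic measures of positive entropy.

For the converse, let $\Lambda\subset[0,1]^2$ be the square of the middle-thirds Cantor set,
parametrized by
\[
\psi(\omega):=\Bigl(\sum_{k\ge0}2\omega_k3^{-k-1},\ \sum_{k\ge1}2\omega_{-k}3^{-k}\Bigr),
\qquad \omega\in\{0,1\}^{\Z}.
\]
The shift acts on $\Lambda$ by $(x,y)\mapsto(3x-2\omega_0,(y+2\omega_0)/3)$. This is the
linear horseshoe. It extends to a $C^\infty$ diffeomorphism of a large flat torus, and all
invariant measures on $\Lambda$ are hyperbolic.

\begin{theorem}
For any distribution $G$ on $\N$ and any $\ep>0$, the linear horseshoe has an ergodic
invariant measure $\mu$, of entropy greater than $\ln 2-\ep$, with the following property.
For every non-periodic $z\in\Lambda$ there are levels $u_n\to\infty$ for which $N_n$ converges
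to the compound Poisson process with unit rate and compounding law~$G$. For $\mu$-almost
every $z$, these levels satisfy $n\pr(X_0>u_n)\to\infty$.
\end{theorem}

Several ideas in the proofs have earlier sources. The near independence of the positions of
successive visits to a small set (Lemma~2) was discovered for words in~\cite{DoLa}. Lemma~1
rests on the relation between hitting and return times, cf.~\cite{HaLaVa}. Averaging entropy
over dyadic scales is a standard device in fractal geometry, see e.g.~\cite{HoSh}. In
Theorem~2, the truncation of the cluster size at a level-dependent bound is taken
from~\cite{BoNo}, and processes whose typical words are absent from very long stretches of
time go back to \cite{Sh,DoLa}.

\medskip

{\em Proof of Theorem~1.} The idea is as follows. The visits to a small cube are obtained
from the visits to a much larger cube by an almost independent thinning. Thinning with
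probability $p$ lengthens the gaps by a factor of about $1/p$ if the original visits are
evenly spread in time, and by a larger factor if they are not. Kac's formula limits the total
growth of the gaps over all scales. So the visits must be evenly spread at most scales, and a
rare thinning of evenly spread points is Poisson. It then remains to pass from cubes to
balls, which we do by an estimate on spherical shells that holds for every measure.

More formally, rescale the metric and use Nash's theorem to regard $\cM$ as an isometrically
embedded submanifold of $(0,1)^d$. Then $\dist(y,z)\ge|y-z|$, and the ratio of the two sides
tends to~1 uniformly as $|y-z|\to0$. A {\em cube of level} $l$ is a half-open dyadic cube
with side $2^{-l}$, and $Q_l$ denotes the one containing~$Y_0$. By Fubini's theorem, after a
small translation we may assume that the coordinates of $Y_0$ are a.s.\ normal numbers in
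base~2 and that, for every~$l$,
\begin{equation}
\sum_{m\ge 1} m\,\pr\bigl(Y_0\mbox{ is within }2^{-m/2}\mbox{ of }\partial Q_l\bigr)<\infty .
 \label{BD}
\end{equation}
Below $\log=\log_2$, $\|\cdot\|$ is the total variation distance, and $C$ denotes constants
that may change from line to line.

The dynamics will only be used through three properties of the stationary sequence
$\{Y_k\}_{k\in\Z}$.

\begin{enumerate}
\item[(A)] For each $\ep>0$ there are an integer $a$ and a countably-valued sequence
$\{\omega_k\}$, jointly stationary with $\{Y_k\}$ and with $\omega_0$ of finite entropy, such
that for all large $m$ some $\cM$-valued function of $\{\omega_k\}_{|k|\le am}$ is within
$2^{-m}$ of $Y_0$ with probability at least $1-\ep$.

\item[(B)] For some $c_0>0$, $\pr\bigl(\mu(B(Y_0,2^{-m}))>2^{-c_0m}\bigr)\to0$ as
$m\to\infty$.

\item[(C)] For each $a$, $\pr\bigl(\min_{1\le k\le am}\dist(Y_k,Y_0)<2^{-m}\bigr)\to0$ as
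$m\to\infty$.
\end{enumerate}

Property~(A) follows from a construction of Ledrappier and Young~\cite{LeYo}, in the form
stated in \cite[Section~4, (12)]{BaPeSc}. For an ergodic hyperbolic measure and $\ep>0$,
there are a countable partition $\cP$ of finite entropy, integers $a,m_0$ and a set of
measure at least $1-\ep$ such that, for $x$ in this set and $m\ge m_0$, the atom of
$\bigvee_{|k|\le am}f^{-k}\cP$ containing $x$ lies in $B(x,e^{-m})$.

To get (B) and (C), let $\cP'$ be the partition into cubes of a level so high that $f$ has
positive entropy with respect to~$\cP'$. As $f$ is Lipschitz, there is a $c>0$ such that
$f^kB(Y_0,2^{-m})\subset B(Y_k,2^{-m/2})$ for $0\le k\le cm$. By~\eqref{BD}, with probability
tending to one, $B(Y_0,2^{-m})$ lies in one atom of $\bigvee_{0\le k\le cm}f^{-k}\cP'$. With
probability tending to one, the measure of this atom is exponentially small in $m$, by the
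Shannon--McMillan theorem, and the first return time to it is exponentially large, by
\cite{WyZi,OrWe} (the logarithm of the return time of a word, divided by its length, tends to
the entropy). This proves (B) and~(C).

We first reduce the problem to one about ratios of return times. For a set $A$ with
$\mu(A)>0$, write $\pr_A:=\pr(\,\cdot\,|\,Y_0\in A)$ and let
$\dots<\tau_{-1}<\tau_0=0<\tau_1<\dots$ be the times $k$ with $Y_k\in A$. Under $\pr_A$, the
shift by $\tau_1$ preserves the law of the sequence, and $\mathbb{E}_A\tau_1\le1/\mu(A)$ by
Kac's formula. Let $\Gamma_1<\Gamma_2<\dots$ be the points of a unit rate Poisson process.
Denote by $\pi(A)$ the Prokhorov distance between the $\pr_A$-law of
$\{\tau_k/\tau_{k+1}\}_{k\ge1}$ and the law of $\{\Gamma_k/\Gamma_{k+1}\}_{k\ge1}$, the space
$[0,1]^{\N}$ being given the metric $\sum2^{-k}|x_k-y_k|$.

\begin{lemma}
Let $n\to\infty$ along a subsequence, with $n\mu(A_n)$ bounded and $\pi(A_n)\to0$. Then the
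point processes $N_n':=\sum_{k\ge0}\mathbf{1}\{Y_k\in A_n\}\delta_{k/n}$ are tight, and all
their limit points are mixed Poisson.
\end{lemma}

{\em Proof.} Tightness follows from the bound on the means. We may assume that
$n\mu(A_n)\to\lambda>0$, since for $\lambda=0$ the limit is the empty process. Under
$\pr_{A_n}$, the sequences $\{(\tau_{k+1}-\tau_k)/n\}_{k\in\Z}$ are stationary and tight.
Pass to a subsequence along which they converge, jointly with the ratios
$\tau_k/\tau_{k+1}$, to a stationary sequence $\{g_k\}$, and put $S_k:=g_0+\dots+g_{k-1}$,
$S_0:=0$.

Since $\Gamma_k/k\to1$, the sequence $\{\Gamma_k\}$ is a function of its ratios. Hence
$S_k=\Xi\,\Gamma_k$ for all $k\ge1$, where $\Xi=\lim S_k/k\in[0,\infty)$ is shift invariant.
Given any event $\{\Xi\in F\}$ of positive probability, $F\subset(0,\infty)$, the sequence
$\{g_k/\Xi\}_{k\ge0}$ is stationary, and its law is absolutely continuous with respect to
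that of an i.i.d.\ standard exponential sequence. The latter law is ergodic, so the two
coincide. Thus, given $\Xi$, the $g_k$, $k\in\Z$, are i.i.d.\ exponential with mean $\Xi$, and
they all vanish when $\Xi=0$. By Fatou's lemma, $\lambda\exn\Xi\le1$.

Let $\varphi\ge0$ be continuous with compact support in $\R_+$. Splitting according to the
time $i$ of the first visit, we obtain
\begin{align*}
1-\exn e^{-N'_n(\varphi)}
 &=\mu(A_n)\,\mathbb{E}_{A_n}\sum_{0\le i<-\tau_{-1}}
   \Bigl(1-e^{-\sum_{k\ge0}\varphi((i+\tau_k)/n)}\Bigr)\\
 &\to\lambda\,\exn\int_0^{g_{-1}}\Bigl(1-e^{-\sum_{k\ge0}\varphi(u+S_k)}\Bigr)du .
\end{align*}
Here we used that the last integral is a bounded function of $\{g_k\}$, continuous wherever
$S_k\to\infty$ or $g_{-1}=0$. The limit equals
$\lambda\exn[\Xi(1-L_{1/\Xi}(\varphi));\,\Xi>0]$, where $L_y$ is the Laplace functional of
the Poisson process with rate~$y$. So $N_n'$ converges to the mixed Poisson process whose
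rate has the law $\lambda\exn[\Xi;\,1/\Xi\in dy]$ on $(0,\infty)$, with the remaining mass
at zero. \hfill$\square$

\medskip

For a given level $l$, let $\dots<t_{-1}<t_0=0<t_1<\dots$ be the times $k$ with $Y_k\in Q_l$.
The shift by $t_j$ preserves both $\pr$ and $Q_l$. In particular, the sequence
$\{(t_{j+1}-t_j,Y_{t_j})\}_{j\in\Z}$ is stationary given~$Q_l$.

\begin{lemma}
Fix $R,M\in\N$, let $V_j$ be the cube of level $l+R$ containing $Y_{t_j}$, and put
\[
e_l:=\exn\bigl\|\mathcal{L}(V_0,\dots,V_M\,|\,Q_l)
      -\mathcal{L}(V_0\,|\,Q_l)^{\otimes(M+1)}\bigr\| .
\]
Then $\sum_{l\le m}e_l=o(m)$ as $m\to\infty$.
\end{lemma}

{\em Proof.} Fix $\ep>0$. By (A), with $a$ doubled, for large $m$ there is a function
$\hat Y_0$ of $\{\omega_k\}_{|k|\le am}$ which is within $2^{-2m}$ of $Y_0$ with probability
at least $1-\ep$. Let $\{\hat Y_k\}$ be its shifts, and mark with hats the objects defined
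from this sequence. By normality, $\pr(\hat Q_m\ne Q_m)\le2\ep$ for large~$m$.

Let $\ep m\le l\le m-R$. The shifts by $t_j$ and by $\hat t_j$ preserve $\pr$. So, outside an
event of probability at most $2(2M+1)\ep$, the points $Y_k$ and $\hat Y_k$ are in the same
cube of level $m$ for all $k\in\{0,t_1,\dots,t_M,\hat t_1,\dots,\hat t_M\}$. In that case
$\hat t_j\le t_j$ and $t_j\le\hat t_j$, so that $t_j=\hat t_j$ and $V_j=\hat V_j$ for
$0\le j\le M$. By~(C), also $t_1>2am$ with probability $1-o(1)$, uniformly in~$l$.

When all this happens, $(V_1,\dots,V_M)$ equals the list $V^*$ of the cubes of level $l+R$
containing $\hat Y_k$ at the first $M$ times $k>2am$ with $\hat Y_k\in\hat Q_l$. This list is
determined by $\hat Q_l$ and $\cF:=\sigma(\omega_k:\,k>am)$. Let
$I_l:=I(\hat Q_{l+R};\cF\,|\,\hat Q_l)$ be the conditional mutual information. By Pinsker's
inequality,
\[
\exn\bigl\|\mathcal{L}(\hat V_0,V^*\,|\,\hat Q_l)
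 -\mathcal{L}(\hat V_0\,|\,\hat Q_l)\otimes\mathcal{L}(V^*\,|\,\hat Q_l)\bigr\|\le I_l^{1/2}.
\]
Altering the triple $(\hat Q_l,\hat V_0,V^*)$ on an event of probability $p$ changes the LHS
by $O(p)$. So the same expression for $(Q_l,V_0,(V_1,\dots,V_M))$ is at most
$I_l^{1/2}+CM\ep+o(1)$. By stationarity, this bound also applies to $V_j$ and
$(V_{j+1},\dots,V_M)$, whence $e_l\le M(I_l^{1/2}+CM\ep+o(1))$.

As the cubes are nested, the chain rule gives
\[
\sum_{l\le m-R}I_l\le R\,I(\hat Q_m;\cF)\le R\,I(\{\omega_k\}_{|k|\le am};\cF).
\]
The last mutual information is the entropy of $\{\omega_k\}_{|k|\le am}$ minus $2am+1$ times
the entropy rate of $\{\omega_k\}$, and so it is $o(m)$. It remains to use the
Cauchy--Schwarz inequality and let $\ep\to0$. \hfill$\square$

\medskip

The next lemma quantifies the effect of an uneven spread. Given $\eta\in(0,1)$, call a scale
$i\ge1$ {\em bad} if
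\[
\max_{0\le j\le2^i}\bigl|t_j/t_{2^i}-j/2^i\bigr|>\eta ,
\]
and denote by $\beta_\kappa$ the number of bad scales $i\le\kappa$.

\begin{lemma}
There are $c,C>0$, depending only on $\eta$, such that for any sequence $\{t_j\}_{j\in\Z}$
with $t_0=0$ and stationary positive increments, and any integer $\kappa\ge0$,
\[
\exn\bigl[\rho_\kappa^{1/2}\,2^{c\beta_\kappa}\bigr]\le C,\qquad\mbox{where}\quad
\rho_\kappa:=\frac{2^\kappa(t_1-t_{-1})}{t_{2^\kappa}-t_{-2^\kappa}} .
\]
\end{lemma}

{\em Proof.} We may assume $\kappa\ge1$. Put $g_j:=t_{j+1}-t_j$ and fix $q=2^a\ge36/\eta$,
$a\in\N$. Let $U$ be uniform on $\{0,\dots,2^\kappa-1\}$ and independent of $\{t_j\}$.
Subdivide the integer interval $[-U,2^\kappa-U)$ dyadically. Let $T_\ell$ be the piece of
length $2^\ell$ containing~$0$, and $\bar g_\ell$ the average of $g_j$ over~$T_\ell$. For
$a<\ell\le\kappa$, call $T_\ell$ {\em uneven} if the average over one of its $q$ pieces of
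length $2^{\ell-a}$ differs from $\bar g_\ell$ by more than $\bar g_\ell/q$. Let $Z$ be the
number of uneven~$T_\ell$.

By stationarity, the vector $\{g_{j-U}\}_{0\le j<2^\kappa}$ is independent of~$U$. Given this
vector, each $T_{\ell-1}$ is therefore a uniformly chosen half of $T_\ell$, and
$\bar g_\kappa,\bar g_{\kappa-1},\dots$ is a positive martingale. Its square root is a
supermartingale. By strict concavity and compactness, if $T_\ell$ is uneven then the
conditional mean of $(\bar g_{\ell-a}/\bar g_\ell)^{1/2}$ is at most $2^{-c_1}$, where
$c_1=c_1(q)>0$. Hence $\exn[(\bar g_1/\bar g_\kappa)^{1/2}2^{c_1Z'}]\le1$, where $Z'$ counts
the uneven $T_\ell$ with $\ell$ in one residue class modulo~$a$. Averaging over the classes
and using convexity, we get
\begin{equation}
\exn\bigl[(\bar g_1/\bar g_\kappa)^{1/2}\,2^{c_1Z/a}\bigr]\le1 .
 \label{SM}
\end{equation}

Suppose that $a\le i<\kappa$, that $T_{i+1}\supset[0,2^i)$ and that $T_{i+1}$ is not uneven.
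Approximating $[0,j)$ from inside and outside by pieces of length $2^{i+1}/q$ gives
$|t_j/(2^i\bar g_{i+1})-j/2^i|\le9/q$ for $0\le j\le2^i$. So the scale $i$ is not bad.

Now restrict the expectation in~\eqref{SM} to the event that $U$ is odd. On this event
$T_1=\{-1,0\}$, and so $\bar g_1/\bar g_\kappa\ge\rho_\kappa/2$. Given this event and
$\{t_j\}$, each inclusion $T_{i+1}\supset[0,2^i)$ has probability $1/2$, so the conditional
mean of $Z$ is at least $(\beta_\kappa-a)/2$. Jensen's inequality yields the claim with
$c=c_1/(2a)$. \hfill$\square$

\medskip

Put $J_l:=-\log\mu(Q_l)$. Since a cube of level $l$ contains $2^{dR}$ cubes of level $l+R$,
\begin{equation}
\pr(J_{l+R}-J_l>dR+x)\le2^{-x},\quad x>0,\qquad \exn(J_{l+R}-J_l)^2\le CR^2 .
 \label{TB}
\end{equation}
The sequence $J_l$ tends to infinity by~(B), but it need not grow at a steady pace. For this
reason we index the cubes by their measure. For $s>0$, let
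\[
l(s):=\min\{l:\ J_l\ge s\},\qquad C_s:=Q_{l(s)} .
\]
For a fixed $s$, the possible values of $C_s$ are disjoint cubes of measure at most $2^{-s}$.
Given $\ep\in(0,1)$ and $L\in\N$, say that $s$ is {\em regular} if $\pi(A)\le\ep$ for every
union $A\subset C_s$ of cubes of level $l(s)+L$ with $\mu(A)\ge\ep2^{-s}$.

\begin{lemma}
For any $\ep$ and $L$, one has
$\int_0^\infty\pr(s\le J_m,\ s\mbox{ is not regular})\,ds=o(m)$ as $m\to\infty$.
\end{lemma}

{\em Proof.} There exist $H\in\N$ and $\eta>0$, depending only on $\ep$, with the following
property. Let $A$ be a subset of a cube $Q$ of level~$l$, and suppose that
$p:=\mu(A)/\mu(Q)\in[\ep2^{-\sigma},2^{-\sigma}]$ for some $\sigma\ge H$. Put
$i:=\lceil\sigma\rceil+H$. Then $\pi(A)\le\ep$ provided that, under~$\pr_A$,
\begin{enumerate}
\item[(a)] the indicators of $\{Y_{t_j}\in A\}$, $1\le j\le2^i$, are within $\eta$ in total
variation of Bernoulli trials with success probability~$p$;
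\item[(b)] the scale $i$ is bad with probability at most~$\eta$.
\end{enumerate}
Indeed, fix $k$ with $2^{-k}<\ep/2$, and let $j_1<\dots<j_{k+1}$ be the indices of the first
successes in the trials. For large $H$, the vector $(pj_1,\dots,pj_{k+1})$ is close in law to
$(\Gamma_1,\dots,\Gamma_{k+1})$. As $\ep2^H\le p2^i\le2^{H+1}$, these indices lie in
$[2^{i-2H},2^i]$ with probability close to one. If $\eta2^{2H}$ is small and $i$ is not bad,
the ratios of the return times $t_{j_1},\dots,t_{j_{k+1}}$ to $A$ are close to the ratios of
the indices. This proves the property.

Take a large $R\ge L$, and let $l$ and $m$ be multiples of~$R$. Apply Lemma~2 with $2R$ in
place of $R$ and $M=2^{(d+1)R+H}$. Put
\begin{gather*}
\Delta_l:=J_{l+R}-J_l,\qquad \kappa:=\max\{\lfloor\Delta_l-\sqrt R\rfloor,0\},\\
Z_l:=\bigl\|\mathcal{L}(V_1,\dots,V_M\,|\,V_0)-\mathcal{L}(V_0\,|\,Q_l)^{\otimes M}\bigr\|,
\end{gather*}
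so that $\exn Z_l=e_l$. Let $\Omega_l$ be the event that
\begin{enumerate}
\item[(i)] $\Delta_l\le(d+1)R$ and $Z_l\le\eta/2$;
\item[(ii)] $Y_{t_j}\notin Q_{l+R}$ for $0<|j|<2^\kappa$;
\item[(iii)] $\rho_k^{1/2}2^{c\beta_k}\le2^{\sqrt R/2}$ for all $k\le(d+1)R$.
\end{enumerate}
If the $V_j$ were i.i.d.\ given $Q_l$, then (ii) would fail with probability at most
$2^{1-\sqrt R}$. By stationarity, Lemma~2 applies to $\{V_j\}_{|j|\le M/2}$. Together
with~\eqref{TB} and Lemma~3, this gives
\[
\pr(\Omega_l^c)\le CR\,2^{-\sqrt R/2}+Ce_l .
\]
Therefore, by~\eqref{TB} and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_{l}\exn[\Delta_l;\Omega_l^c]\le CmR^{-1/2}+o(m).
 \label{OC}
\end{equation}
Here and below the sums are over the multiples $l$ of $R$ with $0\le l<m$, and $C$ does not
depend on~$R$.

Denote by $W_l$ the value of $t_1-t_{-1}$ at level~$l$. Then $W_0=2$, and
$\exn\log W_m\le1+\exn J_m$ by Kac's formula and Jensen's inequality. In other words,
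\[
\sum_l\exn\bigl[\log(W_{l+R}/W_l)-\Delta_l\bigr]\le0 .
\]
We always have $W_{l+R}\ge W_l$. On $\Omega_l$, (ii) shows that
$W_{l+R}\ge t_{2^\kappa}-t_{-2^\kappa}$, and then (iii) gives
\[
\log(W_{l+R}/W_l)\ge\kappa-\log\rho_\kappa\ge\Delta_l+2c\beta_\kappa-2\sqrt R-1 .
\]
Combining these relations with~\eqref{OC}, we arrive at the key bound
\begin{equation}
\sum_l\exn[\beta_\kappa;\Omega_l]\le CmR^{-1/2}+o(m).
 \label{KB}
\end{equation}

For $s\in(J_l,J_{l+R}]$ put $\sigma:=s-J_l$. Call $s$ {\em spoilt} unless
$H\le\sigma\le(d+1)R$, $Z_l\le\eta/2$, and the scale $\lceil\sigma\rceil+H$ is not bad at
level~$l$. On $\Omega_l$, the spoilt points of $(J_l,J_{l+R}]$ have Lebesgue measure at most
$\beta_\kappa+\sqrt R+2H+1$. So, by \eqref{OC} and~\eqref{KB},
\begin{equation}
\int_0^\infty\pr(s\le J_m,\ s\mbox{ is spoilt})\,ds\le CmR^{-1/2}+o(m).
 \label{SP}
\end{equation}

For a fixed $s$, the cube $C_s$ determines $l$, $\sigma$ and whether $s\le J_m$. Suppose that
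$\pr(s\mbox{ is spoilt}\,|\,C_s)\le\ep\eta/2$, and let $A$ be as in the definition of
regularity. Then $\pr_A(s\mbox{ is spoilt})\le\eta/2$. Hence $H\le\sigma\le(d+1)R$,
condition~(b) holds, and $\mathbb{E}_AZ_l\le\eta$. As $A$ is a union of cubes of level $l+2R$,
the last inequality implies~(a). Thus $s$ is regular. By Markov's inequality, the integral in
the lemma is at most $2/(\ep\eta)$ times the one in~\eqref{SP}. Since $R$ is arbitrary, the
lemma follows. \hfill$\square$

\medskip

To approximate balls by unions of cubes, we need to know that $\mu$ rarely concentrates near
spheres. For $z$ in a cube $Q$ of level $l$, the {\em shells} of $z$ at level $l$ are the sets
\[
\{y\in Q:\ k\le2^{l+L}|y-z|<k+1\},\qquad k=0,1,\dots
\]
A shell is {\em heavy} if its measure is at least $\ep\mu(Q)$. Let $E_l$ be the event that
$Y_0$ has a heavy shell at level $l$ with $k\ge\ep2^L$.

\begin{lemma}
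For any probability measure $\mu$ on $[0,1)^d$, any $\ep\in(0,1)$ and any $L\in\N$, the sum of
$\pr(E_l)$ over $L$ consecutive levels is at most $C\ep^{-7/2}\sqrt L$, where $C$ depends only
on~$d$.
\end{lemma}

{\em Proof.} The reason is that many heavy shells would produce many almost orthogonal
vectors in~$\R^d$. Let $y\sim\mu$. Given $y$, draw independent points $z_l$ from $\mu$
conditioned on the cube of level $l$ containing~$y$. Put $w_l:=2^l(z_l-y)$, so that
$|w_l|\le\sqrt d$. Let $v_l:=w_l$ if $y$ lies in a heavy shell of $z_l$ at level~$l$, and
$v_l:=0$ otherwise. Given their common cube of level $l$, the points $y$ and $z_l$ are
i.i.d. Hence
\begin{equation}
\exn|v_l|^2\ge\ep^3\,\pr(E_l).
 \label{VL}
\end{equation}

Let $l<l'\le l+L$. Suppose that $y$ is in the heavy shell of $z_l$ with inner radius $r$, and
put $\phi(x):=\bigl||x-z_l|-r\bigr|$. Then $\phi(y)\le2^{-l-L}$ and
$\phi(z_{l'})\le(1+\sqrt d)2^{-l'}$. The LHS of the identity
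\[
|z_{l'}-z_l|^2-|y-z_l|^2=2^{-2l'}|w_{l'}|^2-2^{1-l-l'}\langle w_l,w_{l'}\rangle
\]
is at most $2\sqrt d\,2^{-l}(\phi(z_{l'})+\phi(y))$ in absolute value. So
\[
|\langle v_l,w_{l'}\rangle|\le C\bigl(\chi(2^{l'}\phi(z_{l'}))+2^{l'-l-L}+2^{l-l'}\bigr),
\qquad \chi(t):=t\,\mathbf{1}\{t\le1+\sqrt d\}.
\]
Given $z_l$, there are at most $1/\ep$ heavy shells, and all the points $z_{l'}$, $l'>l$, have
the same law, namely $\mu$ conditioned on the cube of level $l$ containing~$z_l$. Also,
$\sum_{l'}\chi(2^{l'}t)\le C$ for every $t\ge0$. Summing over the heavy shells, we obtain
\[
\sum_{l<l'\le l+L}\exn|\langle v_l,w_{l'}\rangle|\le C/\ep .
\]

Now let $l,l'$ run over $L$ consecutive levels. The inequality
$(\mathrm{tr}\,\Sigma)^2\le d\,\mathrm{tr}\,\Sigma^2$ for the matrix
$\Sigma=\sum_lv_lv_l^{\top}$ gives
\[
\exn\Bigl(\sum_l|v_l|^2\Bigr)^2\le d\sum_{l,l'}\exn\langle v_l,v_{l'}\rangle^2\le CL/\ep .
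\]
Together with~\eqref{VL}, this proves the lemma. \hfill$\square$

\medskip

We can now complete the proof of the theorem. Fix $K\ge1$ and $\ep\in(0,1)$. Call a pair
$(z,s)$ {\em good} if every ball $B$ centred at $z$ with $1/K\le2^s\mu(B)\le K$ is contained
in a set $A$ such that
\[
\pi(A)\le\ep,\qquad \mu(A\setminus B)\le\ep2^{-s}.
\]
Let $s$ be uniform on $(0,S)$ and independent of $\{Y_k\}$. We will show that
\begin{equation}
\pr\bigl((Y_0,s)\mbox{ is good}\bigr)\to1\quad\mbox{as }S\to\infty .
 \label{GD}
\end{equation}

Put $m:=\lceil3S/c_0\rceil$. By (B), $\pr(J_m\ge2S)\to1$. Also, $l(s)\to\infty$ in
probability. For any events $F_l$ determined by $\{Y_k\}$, it follows from~\eqref{TB} that
\begin{equation}
\pr\bigl(F_{l(s)},\ l(s)\le m\bigr)\le\frac1S\sum_{l=1}^m\exn[J_l-J_{l-1};F_l]
 \le C\Bigl(\frac1m\sum_{l=1}^m\pr(F_l)\Bigr)^{1/2}.
 \label{TR}
\end{equation}
Note that adding a constant to $s$ changes its law by $o(1)$ in total variation. Fix
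$\gamma>0$, and call an event {\em likely} if its probability exceeds $1-\gamma$ for all
large~$S$. Write $l=l(s)$.

By normality and~\eqref{TR}, there is a $\delta>0$ for which it is likely that
\begin{equation}
B(Y_0,\delta2^{-l})\subset C_s .
 \label{IN}
\end{equation}
This ball contains $Q_{l+L_0}\cap\cM$ for some constant $L_0$, and $J_{l-1}<s$. So, by
\eqref{TB} and~\eqref{TR}, there is a constant $h_0$ for which its measure is likely to be at
least $2^{-s-h_0}$. Put $h_1:=h_0+\log K+1$ and $h_2:=h_1+\log K+1$. On the event
$\{J_m\ge S+h_2\}$ we have $\int_0^S(l(x+h_2)-l(x))\,dx\le h_2m$. Hence, for some $L_1$, it is
likely that $l(s+h_2)\le l+L_1$.

Assume that these three events occur, and that \eqref{IN} also holds with $s+h_2$ in place
of~$s$. Let $B=B(Y_0,r)$ be any ball with $1/K\le2^{s+h_1}\mu(B)\le K$. Then
$2^{-s-h_2}<\mu(B)<2^{-s-h_0}$, and comparing $B$ with the two balls from~\eqref{IN} shows
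that
\[
\delta2^{-l-L_1}<r<\delta2^{-l},\qquad B\subset C_s .
\]
Choose $\ep'>0$ so that $2\ep'\le\delta2^{-L_1}$ and $(\sqrt d+3)\ep'\le\ep2^{-h_2}$. By
Lemma~5 and~\eqref{TR}, there is an $L$, with $2^{1-L}\le\ep'$, for which the complement of
$E_l$ (defined with $\ep'$ and $L$) is likely. By Lemma~4, it is likely that $s$ is regular
for $\ep'$ and~$L$. Assume these two events as well.

Let $A$ be the union of the cubes of level $l+L$ that meet~$B$. Then $B\subset A\subset C_s$
and $\mu(A)\ge\ep'2^{-s}$, so $\pi(A)\le\ep'\le\ep$. When $l$ is large, every point $y\in\cM$
of $A\setminus B$ satisfies
\[
r-2^{-l-L}\le|y-Y_0|\le r+\sqrt d\,2^{-l-L}.
\]
Such points are covered by at most $\sqrt d+3$ shells with $k\ge\ep'2^L$, none of which is
heavy. So $\mu(A\setminus B)\le\ep2^{-s-h_1}$. Thus $(Y_0,s+h_1)$ is good with probability at
least $1-6\gamma-o(1)$, and \eqref{GD} follows.

Finally, fix $K_0\ge1$ and $\ep_0>0$, and let $n:=\lfloor2^s\rfloor$. Take $K\ge2K_0$ so large
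that, when $n\mu(B)\le1/K$, the law of the process of visits to $B$ is within $\ep_0$ of that
of the empty process. The definition of a good pair applies to all the other balls with
$n\mu(B)\le K_0$. For them, the time-scaled processes of visits to $A$ and to $B$ differ on
$[0,T]$ with probability at most $(T+1)\ep$. By Lemma~1, if $\ep$ is small enough, $n$ is large
enough and $(z,s)$ is good, then $\mathcal{E}_{n,K_0}(z)\le\ep_0$. So \eqref{GD} implies that
\[
\frac1{\ln N}\sum_{n\le N}\frac1n\,\mu\{z:\ \mathcal{E}_{n,K_0}(z)>\ep_0\}\to0
\quad\mbox{as }N\to\infty .
\]
A diagonal argument over $K_0$ and $\ep_0$ now produces the set~$D$. Along some subsequence
of $D$ we have, for $\mu$-almost every $z$, that $\mathcal{E}_{n,K}(z)\to0$ for all~$K$. The
class of mixed Poisson laws is weakly closed, and these processes have no multiple points.
This gives the remaining assertions. Theorem~1 is proved.

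\hfill$\square$

\medskip

{\em Proof of Theorem~2.} We construct a stationary binary sequence $\{\omega_k\}$ and take
$\mu$ to be the law of $\psi(\omega)$. Most of the sequence consists of fair bits, interrupted
at regular intervals by random ``keys'' that are changed extremely rarely. A prescribed long
word is unlikely to contain the current key, and then it cannot appear in this part of the
sequence. It can only appear in occasional long stretches that are free of keys. Each such
stretch is written $\zeta\sim G$ times (with a truncation), and this creates the clusters.

More formally, put $b_j:=((j+1)!)^2$. Choose compatible uniformly distributed offsets modulo
the numbers~$b_j$. They define stationary nested partitions of $\Z$ into {\em $j$-blocks} of
length~$b_j$, each $j$-block consisting of $(j+1)^2$ {\em sub-blocks} of length~$b_{j-1}$. Fix
a large $j_0$. For every $j\ge j_0$ make the following choices, all independently.
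\begin{enumerate}
\item Each block of level $2b_{j+1}$ draws a uniformly distributed binary word of length
$j^2$. This is the {\em key} of all the $j$-blocks inside it. A $j$-block {\em pads} a
sub-block by filling it with copies of its key (note that $j^2$ divides $b_{j-1}$).

\item Each $j$-block is {\em special} with probability $j^{-2}$ and {\em ordinary} otherwise.
An ordinary block pads its first sub-block and writes nothing else.

\item A special $j$-block draws $\zeta\sim G$ and a uniformly distributed binary word $U$ of
length~$b_{j-1}$. It writes $U$ in the sub-blocks with numbers $2,4,\dots,2(\zeta\wedge j)$,
and pads all the others.
\end{enumerate}
Level $j$ writes at a given site with probability at most $2j^{-2}$, so a.s.\ only finitely
many levels do. Let $\omega_k$ be the letter written at $k$ by the highest of them, or an
independent fair bit if there is none. Observe that a block is either completely overwritten
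by higher levels or untouched by them.

The sequence $\{\omega_k\}$ is stationary. It is ergodic as well. Indeed, the offsets form an
ergodic odometer, and given the offsets, two events that depend on finitely many of the
choices become independent when one of them is shifted far enough. By conditioning on
everything except the fair bits, we see that the entropy is at least
$(1-\sum_{j\ge j_0}2j^{-2})\ln2$. This exceeds $\ln2-\ep$ for large~$j_0$.

Let $\nu$ be the image under $\psi$ of the law of fair coin tossing. It is the product of two
Cantor measures, so it gives no mass to circles. Fix a non-periodic $z\in\Lambda$. For large
$n$, define $j$, the ball $B=B(z,r)$ and $m$ successively by
\[
2b_j\le\log_4n<2b_{j+1},\qquad \nu(B)=3j^3/n,\qquad 3^{-m-1}<r\le3^{-m},
\]
and put $u_n:=-\ln r$. Let $w$ be the word formed by the coordinates of $\psi^{-1}(z)$ in
$[-m,m)$. The set $B\cap\Lambda$ lies in the cylinder defined by $w$, and it contains the
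cylinder of $z$ on $[-m-2,m+2)$. Hence
\begin{equation}
3j^3\le n4^{-m}\le48j^3,\qquad b_j\le m\le2b_{j+1},\qquad b_{j^4}=o(4^m).
 \label{SZ}
\end{equation}
An exceedance at time $k$ requires that $w$ occur on $[k-m,k+m)$. Fix $T>0$ and consider the
occurrences of $w$ in the window $[-m,Tn+m]$.

Put $e:=\lfloor j^2/2\rfloor$. Since $n=o(b_m)$, with probability tending to one the window
lies in a single $m$-block, and this block is untouched by higher levels. By~\eqref{SZ}, each
level $i\in[j,m]$ then uses only one key in the window. Its padding has at most $i^2$ subwords
of length~$e$, each of them uniformly distributed. The probability that one of these, for some
$i\in[j,m]$, is a subword of $w$ is at most $2m^4\,2^{-e}$. This tends to zero, because
$\ln m=O(j\ln j)$. We discard these exceptional events.

An interval on which $w$ occurs contains a whole $j$-block. Let $i\ge j$ be the highest level
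that writes on the first sub-block of this block. What it writes there cannot be padding. So
$i>j$, and the interval meets a copy of the word $U$ of a special $i$-block that is not
overwritten. This copy lies between two padded sub-blocks, and the interval covers fewer than
$e$ sites of each. Therefore {\em every occurrence of $w$ lies inside a copy of the word
$\hat U$} formed by the last $e$ letters of the key, the word $U$, and the first $e$ letters
of the key. As $2e\le i^2$, the word $\hat U$ is uniformly distributed.

We now remove several groups of occurrences whose expected number tends to zero. The copies
of $\hat U$ at levels $i>j^4$ contribute
\[
O\Bigl(n4^{-m}\sum_{i>j^4}i^{-2}\Bigr)=O(1/j).
\]
For $j<i\le j^4$, count the occurrences in $\hat U$ once for each special $i$-block meeting
the window. Their expected number is
\[
O\bigl(nb_i^{-1}\,i^{-2}\,b_{i-1}4^{-m}\bigr)=O(j^3i^{-4}).
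\]
So the levels $j+1$ and $j+2$ can be ignored, and the levels $j+3\le i\le j^4$ contribute
$O(1)$ in total. Within this total, the following three parts are $o(1)$.

First, overwritten blocks account for a proportion $O(1/j)$. Second, the occurrences for which
$[k-2m,k+2m)$ is not inside $U$ account for a proportion $O(m/b_{i-1})=O(j^{-2})$. Third,
consider the occurrences for which the letters on $[k-2m,k+2m)$ do not determine whether
$Y_k\in B$. The corresponding cylinders lie within $\sqrt2\,3^{-2m}$ of the circle
$\partial B$. A vertical line meets this annulus in at most two intervals of length
$O(3^{-3m/2})$. By Fubini's theorem, the annulus has $\nu$-measure
$O(2^{-m}2^{-3m/2})=o(4^{-m})$.

Let $B'$ be the union of the cylinders on $[-2m,2m)$ contained in $B$, so that
$\nu(B')\sim\nu(B)$. For a block of level $i\in[j+3,j^4]$, let $\xi$ be the number of
positions in its word $U$ at which a word of $B'$ occurs, with $\xi:=0$ for ordinary blocks.
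We have shown that, with probability tending to one, the exceedances in $[0,Tn]$ are exactly
those produced by these positions, each position being repeated in all the $\zeta\wedge i$
copies of~$U$.

Given the offsets, the variables $\xi$ of different blocks are independent of each other and
of the variables~$\zeta$. Uniformly in~$i$,
\[
\exn\xi=(1+o(1))\,i^{-2}b_{i-1}\nu(B)\to0 .
\]
As $z$ is not periodic, the least period $p$ of $w$ tends to infinity. In a uniformly
distributed word, two given occurrences of $w$ at distance $k$ have probability zero if $k<p$,
and at most $4^{-m}2^{-\min\{k,2m\}}$ otherwise. Hence, by~\eqref{SZ},
\[
\exn\xi(\xi-1)=O\bigl(2^{-p}+b_{j^4}4^{-m}\bigr)\,\exn\xi=o(\exn\xi).
\]
So, with probability tending to one, no block meeting the window has $\xi\ge2$. For
$0<t\le T$, the sum of $\pr(\xi=1)$ over the blocks meeting $[0,tn]$ equals
\[
(1+o(1))\,tn\,\nu(B)\sum_{i=j+3}^{j^4}\frac1{i^2(i+1)^2}\to t .
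\]
By the Poisson theorem for independent rare events, the positions of the blocks with $\xi=1$,
divided by~$n$, converge to the unit rate Poisson process. Each such block has length $o(n)$
and contains $\zeta\wedge i$ exceedances, where $i>j\to\infty$. Thus $N_n$ converges to the
compound Poisson process with unit rate and compounding law~$G$.

Lastly, by the Besicovitch differentiation theorem, $\nu(B(z,r))/\mu(B(z,r))$ has a finite
limit as $r\to0$ for $\mu$-almost every~$z$. Since $n\nu(B)=3j^3\to\infty$, we get
$n\mu(B)\to\infty$ at such points. Theorem~2 is proved.

\hfill$\square$

\medskip\noindent{\bf Remark~1} The conclusions of Theorem~1 hold for every stationary
$\cM$-valued sequence with the properties (A)--(C), since the proof used nothing else. One
example is the map $x\mapsto2x \pmod 1$ with any ergodic invariant measure of positive
entropy. Here (A) holds with the binary digits as $\omega_k$, and (B), (C) are verified as
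above. For diffeomorphisms, hyperbolicity was needed only for~(A). We make no claim about
measures with zero exponents, or about sample sizes outside~$D$.

\medskip\noindent{\bf Remark~2} The two theorems can be read in terms of the extremal index.
Recall that $\{X_k\}$ has extremal index $\theta$ if, for each $\lambda>0$, there are levels
$v_n$ with $n\pr(X_0>v_n)\to\lambda$ and
$\pr(\max_{1\le k\le n}X_k\le v_n)\to e^{-\theta\lambda}$. If $\theta>0$, then any levels $u_n$
that give a compound Poisson limit satisfy~\eqref{BM}. Otherwise, comparison with the levels
$v_n$ would show that the probability of no exceedances tends to zero along a subsequence. So,
in the setting of Theorem~1, non-trivial limiting clusters are impossible at almost all of the
points that have a positive extremal index.

For the measure in Theorem~2 and $\mu$-almost every $z$, any levels $v_n$ with
$n\pr(X_0>v_n)$ bounded eventually exceed $u_{Hn}$, for each fixed $H\in\N$. Hence
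$\pr(\max_{1\le k\le n}X_k\le v_n)\to1$, which is the behaviour corresponding to $\theta=0$.
This shows that the rate in Theorem~1 cannot in general be taken equal to the mean number of
exceedances. It also shows that the relation $\theta=1/\exn\zeta$, which holds for the
sequences built in~\cite{BoNo}, can fail at almost every point of a uniformly hyperbolic
system, for any prescribed $G$ with a finite mean. Earlier counterexamples to this relation
are the regenerative sequence of~\cite{Sm} and the dynamical examples of~\cite{AbFrFr}.

\end{document}
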